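# Deciding Exact Fit in Tri-Factorized Non-negative Regression Is NP-Complete with Four Responses and Three Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tri-factorized non-negative reduced-rank regression (NMF-RRR) fits $Y_1\approx X_1\Theta X_2Y_2$ with non-negative factors, and has been proposed for data with more covariates than individuals. Without covariates, the existence of an exact non-negative factorization can be decided in polynomial time at every fixed rank. We show that this does not carry over to the regression unless P = NP. For every 3-CNF formula we construct data with four responses and integer entries at most 29 whose exact fits, with three groups per side, correspond one-to-one to the satisfying assignments. Each fit has a unique tri-factorization up to relabelling, with diagonal $\Theta$ and disjoint covariate groups, yet there can be exponentially many fits. We then classify all fixed numbers of responses $P_1$ and ranks $r$. Deciding exact fit is NP-complete if $3\le r<P_1$ and polynomial otherwise. Least squares is NP-hard exactly in the remaining non-convex range $r<P_1$ (it is polynomial for $r\ge P_1$), even with two responses, rank one and linearly independent covariates. For exact fit, the exponent of the running time need only be linear in the corank of the design, and under the exponential time hypothesis this order is optimal. The lower bounds concern exact or high-precision fits in the worst case.

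## 1 Introduction

Non-negative matrix factorization (NMF) writes a non-negative matrix as a product of two non-negative factors. Satoh and Tokuda (2026) extend it to two blocks of variables, responses $Y_1$ and covariates $Y_2$, through the model

$$Y_1\approx X_1\Theta X_2Y_2. \tag{1}$$

The factors $X_1$ and $X_2$ group the two sets of variables, and $\Theta$ links the groups. They prove that their updates do not increase the squared error, and that strictly positive fixed points are stationary. They also characterize when the fit agrees with that of reduced-rank regression (RRR), and identify the factors from their product under anchor conditions. By analogy with ordinary NMF, they argue that the method behaves well when covariates outnumber individuals.

Their applications use rank two or three. At such ranks one might hope for more: a global guarantee, a checkable criterion for agreement with RRR, or a way to certify that a co-clustering is the only one that fits. Earlier work does not settle this.

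- **(i) Exact NMF** is NP-hard when the rank grows (Vavasis 2009), but polynomial at every fixed rank (Arora et al. 2016; Moitra 2016).
- **(ii) Least-squares NMF** is polynomial at rank one and strongly NP-hard at rank two (Vandaele 2026). That reduction lets both dimensions of the matrix grow.
- **(iii) Rank-one problems with sign or cone constraints** can be NP-hard (Gillis and Kumar 2015; Barbarino et al. 2025). These reductions use signed matrices of growing dimensions.
- **(iv) Nested polygons.** A polygon with fewest vertices between two explicitly given convex polygons can be found in polynomial time (Aggarwal et al. 1989). Gillis and Glineur (2012) apply this to matrices of rank three.

Our construction is closest to two results in optimization. Matsui (1996) proved that minimizing a product of two linear functions over a polytope is NP-hard. From him we take the idea of storing a Boolean vector in the digits of one number and testing integrality against a parabola. Bach et al. (2025), using the deformed products of Amenta and Ziegler (1999), build polytopes whose planar projections have exponentially many vertices on a parabola. Section 4.3 is a variant of these constructions in which the digits can be constrained linearly. The new step is to make an exact non-negative regression on four responses perform the parabola test, with no other solutions.

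We obtain three results.

1. We **encode any 3-CNF formula in the exact fits of a regression with four responses and three groups per side**. Deciding existence is therefore NP-hard, deciding uniqueness is coNP-hard, and the same data can have exponentially many isolated co-clusterings.
2. We **classify exact and least-squares fitting for every fixed number of responses and every fixed pair of ranks**.
3. We show that **the corank of the design governs the exact problem**. We bound the running time and the number of isolated fits, and match the order of both exponents. The lower bound on time assumes the exponential time hypothesis.

Section 2 fixes the model, Section 3 states the results, and Section 4 gives the main construction. Section 5 discusses their scope, and the appendices contain the remaining proofs.

## 2 Model and its relation to ordinary NMF

### 2.1 The two fitting problems

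Let $Y_1\in\mathbb R_{\ge0}^{P_1\times N}$ and $Y_2\in\mathbb R_{\ge0}^{P_2\times N}$. Variables are rows and individuals are columns. In (1), $X_1$ is $P_1\times Q$ with unit column sums, $X_2$ is $R\times P_2$ with unit row sums, and all three factors are non-negative. Put $r=\min(Q,R)$. Absorbing $\Theta$ into one of its neighbours shows that the feasible coefficients $M=X_1\Theta X_2$ are exactly the products

$$M=UV,\qquad U\in\mathbb R_{\ge0}^{P_1\times r},\quad V\in\mathbb R_{\ge0}^{r\times P_2}. \tag{2}$$

An *exact fit* is a feasible $M$ with $MY_2=Y_1$. For fixed $P_1$ and $r$ we consider two problems, with rational input of bit length $L$.

- $\mathrm{Exact}(P_1,r)$: is there an exact fit?
- $\mathrm{LS}(P_1,r)$: given $D_0$, is there a feasible $M$ with $\|Y_1-MY_2\|_F^2\le D_0$?

The factors may be real. The *corank* of the design is $k=P_2-\operatorname{rank}(Y_2)$. Ordinary NMF is the case $Y_2=I$.

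### 2.2 Nested cones

An exact fit consists of $r$ score vectors, the rows of $VY_2$, which lie in the cone generated by the covariates and whose own cone contains the responses. If $\operatorname{rank}(Y_1)=r=3$, the scores lie in the row space of $Y_1$. We must then place a triangle between two polygons.

For $Y_2=I$ the outer polygon has at most $N$ edges. For a general design it is a section of a cone given by its generators, and it can have exponentially many. This difference is the source of the lower bounds for exact fit.

## 3 Limits of exact and least-squares fitting

### 3.1 Exact fits encode arbitrary formulas

**Proposition 1.** *Let $\varphi$ be a formula in conjunctive normal form (CNF) with $n\ge1$ variables and $n_c\ge0$ clauses, each having two to four literals. In polynomial time one can construct data with entries in $\{0,1,\dots,29\}$,*

$$P_1=4,\qquad \operatorname{rank}(Y_1)=3,\qquad P_2=14n+2n_c+8,\qquad N=12n+2n_c+6,$$

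*and $n$ marked covariates, such that the following hold at $Q=R=3$.*

*(i) The exact fits correspond one-to-one to the satisfying assignments of $\varphi$. Any two differ by at least $2/3$ in some entry.*

*(ii) Each exact fit has one tri-factorization up to relabelling. With suitable labels, $\Theta$ is diagonal and nonsingular, and the rows of $X_2$ have disjoint supports.*

*(iii) The marked covariates that load on the third group are precisely the true variables. Different assignments also give different $X_1$.*

With no clauses, $14n+8$ covariates give exactly $2^n$ exact fits. Each is isolated and has a unique tri-factorization, so no inspection of its neighbourhood reveals the others.

**Remark 1 (Consequences).** All of the following hold at $P_1=4$ and $Q=R=3$.

- *Agreement with RRR.* In these data the responses lie in the span of the covariates, so rank-three RRR fits exactly. Deciding the criterion in Proposition 1(iii) of Satoh and Tokuda (2026) is therefore NP-hard.
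- *Approximation.* Unless P = NP, no polynomial-time algorithm returns a fit whose residual is within any finite factor of the minimum.
- *Uniqueness.* Counting exact fits is #P-hard, as is counting satisfying assignments. Deciding whether a *given* exact fit is the only one is coNP-hard. To see this, take a 3-CNF formula in $z_1,\dots,z_n$, add a literal $z_0$ to each clause, and add the clauses $\neg z_0\vee\neg z_i$. The assignment $(1,0,\dots,0)$ is a solution, and it is the only one exactly when the original formula is unsatisfiable.
- *Preprocessing.* After appending an individual whose values are all zero, the min–max transform only rescales each variable. This preserves the correspondence between assignments and exact fits.

**Remark 2 (The two anchor conditions).** An anchor is a variable that loads on one group alone. Every exact fit in Proposition 1 has an anchor for each covariate group, so that condition does not make the problem easier. Response anchors do. If $\operatorname{rank}(Y_1)=Q\le R$, an exact fit with an anchor for each response group exists precisely when the responses lie in the covariate cone and their own cone has $Q$ extreme rays. Linear programming decides both conditions.

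### 3.2 Classification by the number of responses and the rank

**Proposition 2.** *Fix $P_1\ge1$ and $r\ge1$.*

*(a) If $r\ge P_1$, both problems are polynomial.*

*(b) If $r\le2$, then $\mathrm{Exact}(P_1,r)$ is polynomial.*

*(c) If $3\le r<P_1$, then $\mathrm{Exact}(P_1,r)$ is NP-complete, even for entries in $\{0,\dots,29\}$.*

*(d) If $r<P_1$, then $\mathrm{LS}(P_1,r)$ is NP-hard, even if $Y_2$ has full row rank.*

Thus four responses and three groups are the smallest sizes at which exact fit can be hard, unless P = NP. Part (d) includes two responses at rank one, where ordinary NMF is solved by a leading singular vector. The proof is in Appendix A.

**Table 1.** Complexity for fixed $P_1$ and $r$. The first row is known, and the others are Propositions 2 and 3.

| Problem | $r\ge P_1$ | $r<P_1,\ r\le2$ | $3\le r<P_1$ |
|---|---|---|---|
| Exact NMF | P | P | P |
| Exact NMF-RRR, bounded corank | P | P | P |
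| Exact NMF-RRR, any design | P | P | NP-complete |
| Least-squares NMF-RRR | P | NP-hard | NP-hard |

### 3.3 The role of the corank

The exponential time hypothesis (ETH) states that, for some $\delta>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\delta n})$.

**Proposition 3.** *(a) For fixed $P_1$ and $r$ there is a constant $C$ such that $\mathrm{Exact}(P_1,r)$ can be decided in time $L^{C(k+1)}$. The set of exact fits has at most $(P_2+1)^{C(k+1)}$ connected components.*

*(b) For all $h\ge1$ and $m\ge2$ there are data with $P_1=4$, $P_2=O(hm)$ and $k\le2h+2$ that have exactly $m^h$ exact fits at $r=3$.*

*(c) Under ETH there are $\gamma>0$ and $k_0$ such that, for every fixed $k\ge k_0$, $\mathrm{Exact}(4,3)$ on designs of corank at most $k$ cannot be decided in time $O(L^{\gamma k})$.*

When $Y_2$ has rank $N$, the corank is $P_2-N$, the excess of covariates over individuals. The proof is in Appendix B.

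## 4 Construction of the data

We first build a planar problem that is solvable only by touching a parabola. We then realize it as a regression, and finally make contact with the parabola express a formula.

### 4.1 A one-parameter family of triangles

Define a rectangle, a parabolic cap and their convex hull:

$$\Xi=[-6,6]\times[-10,-6],\qquad \Gamma=\{(x,y):15\le y\le16-x^2\},\qquad \Omega=\operatorname{conv}(\Xi\cup\Gamma).$$

Points of $\Gamma$ have $|x|\le1$. Every point of $\Omega$ has the form $\mu q_1+(1-\mu)q_0$ with $q_1\in\Xi$, $q_0\in\Gamma$ and $\mu\in[0,1]$. The responses will be the four points

$$(-4,0),\quad(4,0),\quad(0,-8),\quad(0,8). \tag{3}$$

**Proposition 4.** *(a) If $(x,y)=\mu q_1+(1-\mu)q_0$ as above and $y\ge8$, then $y\le16-x^2$, strictly if $\mu>0$.*

*(b) The triangles in $\Omega$ that contain the points (3) are exactly those with vertices*

$$u_\sigma=(-6,-8+2\sigma),\qquad v_\sigma=(6,-8-2\sigma),\qquad w_\sigma=(\sigma,16-\sigma^2),\qquad \sigma\in[-1,1].$$

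*Proof.* (a) The segment from $q_0$ to $q_1$ reaches height $8$ at a point with weight at most $8/22$ on $q_1$. There $|x|\le1+5\cdot\frac8{22}=\frac{31}{11}<\sqrt8$. The concave function $16-x^2-y$ is therefore positive at that point, and it is non-negative at $q_0$. The claim follows on the segment between them.

(b) A triangle containing (3) has vertices $w=(\xi,\eta)$ with $\eta\ge8$, $u=(-\alpha,u_2)$ with $\alpha\ge4$, and $v=(\beta,v_2)$ with $\beta\ge4$. By (a), $|\xi|\le\sqrt8$ and $u_2,v_2<8$. So these vertices are distinct, and the triangle lies above the line $uv$ and below the lines $uw$ and $vw$. Also $\alpha,\beta\le6$.

Put $\kappa=\eta/(4+\xi)$ and $\kappa'=\eta/(4-\xi)$. Since the triangle contains the first three points of (3),

$$u_2\ge-\kappa(\alpha-4),\qquad v_2\ge-\kappa'(\beta-4),\qquad \frac{u_2+8}{\alpha}+\frac{v_2+8}{\beta}\le0 .$$

Combining these inequalities gives

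$$0\ \ge\ \frac{8+4\kappa}{\alpha}-\kappa+\frac{8+4\kappa'}{\beta}-\kappa'\ \ge\ \frac{8-2\kappa}{6}+\frac{8-2\kappa'}{6}\ =\ \frac83\Bigl(1-\frac{\eta}{16-\xi^2}\Bigr)\ \ge\ 0,$$

where the last step is (a). Equality holds throughout. Hence $\alpha=\beta=6$, $\eta=16-\xi^2$, $u_2=-8+2\xi$ and $v_2=-8-2\xi$. By (a), $w\in\Gamma$, so $|\xi|\le1$.

Conversely, the barycentric coordinates of the points (3) with respect to $u_\sigma,v_\sigma,w_\sigma$ are the rows of the non-negative matrix

$$\Lambda(\sigma)=\begin{pmatrix}\frac{4+\sigma}{6+\sigma}&0&\frac{2}{6+\sigma}\\[3pt]0&\frac{4-\sigma}{6-\sigma}&\frac{2}{6-\sigma}\\[3pt]\frac12&\frac12&0\\[3pt]\frac{2+\sigma}{12+2\sigma}&\frac{2-\sigma}{12-2\sigma}&\frac{24}{36-\sigma^2}\end{pmatrix}.\qquad\square$$

That the third vertex of such a pivoting triangle traces a conic is the classical Maclaurin–Braikenridge construction. The fourth point of (3) serves to exclude all other triangles.

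### 4.2 From a polytope to a regression

Consider finitely many rational linear equations in $\omega\in[0,1]^p$, with two distinguished coordinates $t$ and $s$. Introduce non-negative complements $\bar\omega_j$ and the *complement equations* $\omega_j+\bar\omega_j=1$. Every other equation can then be given non-negative coefficients and a non-negative right side: replace each term $-a\omega_j$ with $a>0$ by $a\bar\omega_j-a$, and add a multiple of a complement equation if necessary. With the row vector $g=(\omega,\bar\omega)$, the solution set becomes

$$\mathcal G=\{g\in\mathbb R^{2p}_{\ge0}:gA=c\},\qquad A\ge0,\quad c\ge0 .$$

Call the system *parabolic* if $s\le t(1-t)$ on $\mathcal G$. Its *contact points* are the $g\in\mathcal G$ with $s=t(1-t)$.

Let $a_1,a_2$ be the columns defined by $ga_1=7t+5\bar t$ and $ga_2=29s+25\bar s$. The data are

$$Y_1=\begin{pmatrix}2&10&c\\10&10&c\\6&2&c\\6&18&c\end{pmatrix},\qquad Y_2=\begin{pmatrix}0&0&c\\0&4&c\\12&0&c\\12&4&c\\a_1&a_2&A\end{pmatrix}. \tag{4}$$

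**Proposition 5.** *For a parabolic system, the exact fits of (4) at $Q=R=3$ correspond one-to-one to the contact points $g$, through*

$$M=\Lambda(2t-1)V(g),\qquad V(g)=\begin{pmatrix}1-t&t&0&0&0\\0&0&t&1-t&0\\0&0&0&0&g\end{pmatrix}. \tag{5}$$

*Up to relabelling, the only tri-factorization of $M$ is obtained by normalizing the columns of $\Lambda$ and the rows of $V$, with $\Theta$ diagonal. The corank of $Y_2$ is at most $\nu+2$, where $\nu=\dim\{g:gA=0\}$.*

*Proof.* Write $\ell(x,y)=(x+6,\,y+10,\,c)$. The responses are the images under $\ell$ of the points (3), and the first four covariates are the images of the corners of $\Xi$. For $g\in\mathcal G$,

$$g\,(a_1\ a_2\ A)=\ell(w(g)),\qquad w(g)=(2t-1,\ 15+4s).$$

Since $16-(2t-1)^2=15+4t(1-t)$, the point $w(g)$ lies in $\Gamma$. It lies on the parabola exactly when $g$ is a contact point. By Proposition 4(b), formula (5) therefore gives an exact fit for each contact point. The third row of $M$ determines $t$, and the fourth then determines $g$.

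Conversely, let $UVY_2=Y_1$ as in (2). Since $Y_1$ has rank three, the rows of $VY_2$ form a basis of its row space. Each therefore has the form $(*,*,\tau c)$. Write the corresponding row of $V$ as $(\lambda,g')$, with $\lambda\in\mathbb R^4_{\ge0}$ of sum $\mu$. Then

$$g'A=(\tau-\mu)c .$$

The complement equations give $\tau\ge\mu$, with $g'=0$ if $\tau=\mu$. The row is non-zero, so $\tau>0$, and we rescale to $\tau=1$.

Either $\mu=1$ and $g'=0$, or $g'=(1-\mu)g$ for some $g\in\mathcal G$. The score is thus $\ell(q)$, where $q\in\Xi$ in the first case and $q=\mu q_1+(1-\mu)w(g)$ with $q_1\in\Xi$ in the second. The rows of $U$ now sum to one, so the three points $q$ form a triangle in $\Omega$ containing (3). By Proposition 4(b), they are $u_\sigma,v_\sigma,w_\sigma$ in some order, and $U=\Lambda(\sigma)$ in that order.

For $w_\sigma$, Proposition 4(a) forces $\mu=0$. Hence $g$ is a contact point and $\sigma=2t-1$. For $u_\sigma$, the abscissa $-6$ forces all weight onto the first two covariates, and the ordinate fixes their weights. The same argument applies to $v_\sigma$. So $V=V(g)$.

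Apply this to $U=X_1$ and $V=\Theta X_2$. Up to a permutation, it determines $X_1$ and gives $\Theta X_2=EV(g)$ for a positive diagonal $E$. The columns of $EV(g)$ include positive multiples of all three unit vectors. Thus $\Theta$ is nonsingular, and $X_2\ge0$ implies $\Theta^{-1}\ge0$. A non-negative matrix with a non-negative inverse is a scaled permutation matrix, which proves uniqueness.

Finally, if $(\lambda,g')Y_2=0$, then $g'A$ is a multiple of $c$, so $g'$ lies in a space of dimension at most $\nu+1$. The first four covariates have rank three, which leaves at most one further dimension for $\lambda$. $\square$

### 4.3 Digits on a parabola

Fix $m\ge2$ and $h\ge1$, and put $b=3m-2$ and $f(t)=t(1-t)$. For a digit $d\in\{0,\dots,m-1\}$ and $e\in\{0,1\}$, let $x_{de}=(3d+e)/b\in[0,1]$. Given labels $\theta_i(d)\in[0,1]$, define

$$\mathcal K_i=\operatorname{conv}\bigl\{(x_{de},\ f(x_{de}),\ e,\ \theta_i(d))\bigr\}_{d,e}\subset\mathbb R^4 .$$

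We impose the linear constraints

$$t_h=s_h=0,\qquad (t_{i-1},\ s_{i-1}-s_i/b^2,\ t_i,\ z_i)\in\mathcal K_i\quad(i=1,\dots,h). \tag{6}$$

The $i$th point in (6) is the mean under some distribution $\pi_i$ on the pairs $(d,e)$.

**Proposition 6.** *Every solution of (6) has $t_i,z_i\in[0,1]$ and $0\le s_i\le f(t_i)$, and satisfies*

$$f(t_0)-s_0\ \ge\ 3\sum_{i=1}^h b^{-2i}\operatorname{Var}_{\pi_i}(d). \tag{7}$$

*The solutions with $s_0=f(t_0)$ correspond one-to-one to the digit strings $(d_1,\dots,d_h)$, through*

$$t_{i-1}=(3d_i+t_i)/b,\qquad s_i=f(t_i),\qquad z_i=\theta_i(d_i).$$

*For these solutions the $\pi_i$ are unique, and different strings give different $t_0$.*

*Proof.* The bounds $t_i,z_i\in[0,1]$ and $s_i\ge0$ are immediate. Let $(d',e')$ be an independent copy of $(d,e)$ under $\pi_i$. Because $d$ is an integer and $|e-e'|\le1$,

$$|\operatorname{Cov}(d,e)|=\tfrac12\bigl|\mathrm E(d-d')(e-e')\bigr|\le\tfrac12\mathrm E(d-d')^2=\operatorname{Var}(d).$$

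Also $\operatorname{Var}(e)=f(t_i)$, and $f(\mathrm Ex)=\mathrm Ef(x)+\operatorname{Var}(x)$ for $x=x_{de}$. Hence

$$b^2\bigl(f(t_{i-1})-s_{i-1}\bigr)=\operatorname{Var}(3d+e)-s_i\ \ge\ f(t_i)-s_i+3\operatorname{Var}(d),$$

with equality when $d$ is constant. Induction down from $i=h$ gives $s_i\le f(t_i)$ and (7).

If $s_0=f(t_0)$, then $d$ is a constant $d_i$ under each $\pi_i$. This gives the stated formulas, and $\mathrm Ee=t_i$ determines $\pi_i$. Conversely, any string defines such distributions by backward recursion. The intervals $[3d/b,(3d+1)/b]$ are disjoint, so $t_0$ determines the string. $\square$

### 4.4 Proof of Proposition 1

Take $m=2$, $b=4$, $h=n$ and $\theta_i(d)=d$. The coordinates of $\omega$ are $t_i,s_i$ for $0\le i\le n$, then $z_i$ and the four probabilities $\pi_i^{de}$ for $1\le i\le n$, and one slack $\rho_C$ for each clause $C$. Thus $p=7n+n_c+2$. Constraints (6) become $t_n=0$, $s_n=0$ and, for each $i$,

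$$\sum_{d,e}\pi_i^{de}=1,\qquad \pi_i^{10}+\pi_i^{11}+\bar z_i=1,\qquad \pi_i^{01}+\pi_i^{11}+\bar t_i=1,$$

$$\pi_i^{01}+3\pi_i^{10}+4\pi_i^{11}+4\bar t_{i-1}=4,\qquad 3\pi_i^{01}+3\pi_i^{10}+s_i+16\bar s_{i-1}=16 .$$

Represent the literals by $z_i$ and $\bar z_i$. For each clause add

$$\sum_{\lambda\in C}\lambda+(|C|-1)\bar\rho_C=|C| .$$

This equation has a solution $\rho_C\in[0,1]$ exactly when the literals sum to at least one, and that solution is unique.

Take $t=t_0$ and $s=s_0$. By Proposition 6, the system is parabolic and its contact points correspond one-to-one to the satisfying assignments $z$. Including the complement equations, there are $p+5n+2+n_c$ equations, and all entries of $A$ and $c$ are integers at most $16$. The data (4) therefore have the stated dimensions and entries.

Mark the covariates belonging to the coordinates $z_i$. Proposition 5 gives the correspondence in (i), all of (ii), and the first assertion of (iii). The coefficient of the $i$th marked covariate for the fourth response is $24z_i/(36-\sigma^2)$, which is either zero or at least $2/3$. Finally, the third column of $X_1$ is $(6-\sigma,\,6+\sigma,\,0,\,12)^\top/24$. It determines $t_0$ and hence the assignment. $\square$

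## 5 Discussion and conclusion

At fixed rank, a design matrix changes the complexity of non-negative factorization. The guarantees of Satoh and Tokuda (2026) cannot be extended to general polynomial-time procedures for global fitting, for checking agreement with RRR, or for certifying uniqueness, unless P = NP. Their identifiability result is unaffected. It recovers the factors from $M$, and they note that $M$ itself is identified when the design has full row rank. Proposition 1 shows how severely the latter step can fail without that assumption, even when every candidate $M$ has a unique tri-factorization.

The result also has a geometric reading. Normalizing the rows of (4) to sum to one shows that it is NP-hard to decide whether some triangle contains four given coplanar points and lies in a polytope given as the convex hull of a list of points.

The lower bounds require high precision, and this is unavoidable for fixed $P_1$ and $r$. Normalize the columns of $U$ to sum to one. Any fit at least as good as zero has $\|UVY_2\|_F\le2\|Y_1\|_F$, so by non-negativity each score has norm $O(\|Y_1\|_F)$. Searching a grid of mesh $\eta$ for $U$ and solving for $V$ therefore minimizes the residual norm to within $O(\eta)\|Y_1\|_F$, in time polynomial in $L$ and $1/\eta$. A small residual does not, however, identify the covariate groups, as Proposition 1 shows.

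Our results are worst-case statements. They do not conflict with the stable fits reported on real data, and they do not address the calibration of tests for $\Theta$. The behaviour under random designs remains open, as do the best constants in the exponents of Proposition 3.

## Appendix A Proof of Proposition 2

We use two published results.

**(F1)** Let a subset of $\mathbb R^v$ be defined by a Boolean combination of sign conditions on $J\ge2$ integer polynomials of degree at most $D\ge2$. It has at most $(JD)^{O(v)}$ connected components. Its emptiness can be decided in time $(JD)^{O(v)}$ times a polynomial in the length of the description (Renegar 1992; Basu et al. 2006).

**(F2)** Let $A$ be an integer matrix with $q$ rows and entries of absolute value at most $16$, and let $\mathcal G=\{g\ge0:gA=c\}$ be non-empty. For every $g\ge0$ there is $g'\in\mathcal G$ with $\|g-g'\|_\infty\le H\|gA-c\|_2$, where $H=q\cdot q!\,16^q$. This is the Hoffman-type bound in Schrijver (1986, Theorem 10.5).

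**Parts (a) and (b).** If $r\ge P_1$, every non-negative $M$ is feasible. Both problems are then convex quadratic programs, which are polynomial (Kozlov et al. 1979).

An exact fit requires that $\operatorname{rank}(Y_1)\le r$ and that each response lie in the covariate cone. For $r\le2$ these conditions suffice, because the cone of the responses is then generated by at most $r$ of them, which serve as scores. Both conditions can be checked in polynomial time.

**Part (c), hardness.** Proposition 1 covers $(P_1,r)=(4,3)$. In general, use $\operatorname{diag}(Y_1,I_{r-3})$, padded with zero rows, and $\operatorname{diag}(Y_2,I_{r-3})$. An exact fit of the original data clearly extends.

Conversely, an exact fit of the enlarged data is a sum of $r$ non-negative rank-one terms. A term that is positive on a diagonal entry of the identity block vanishes everywhere else. At most three terms remain, and they restrict to an exact fit of the original data.

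**Part (c), membership in NP.** For given $U$, the condition $UVY_2=Y_1$ is a linear system $F(U)v=y$ in $v=\operatorname{vec}(V)\ge0$. If it is solvable, it has a solution supported on linearly independent columns. The certificate lists these columns and a set of rows forming a nonsingular square submatrix.

By Cramer's rule, the remaining requirements are polynomial sign conditions on $U\ge0$: the determinant is non-zero, the solution is non-negative, and all equations hold. They involve the fixed number $P_1r$ of variables and have polynomial degree. Their coefficients can be computed by interpolation, so (F1) verifies the certificate in polynomial time.

**Part (d), the case $(P_1,r)=(2,1)$.** Take the system of Section 4.4 for a formula with three literals per clause. The set $\mathcal G$ is non-empty: let $d$ be a fair bit independent of $e$ at each level, so that all $z_i=1/2$. Write $\delta(g)=t(1-t)-s$.

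Suppose that the formula is unsatisfiable. Every $g\in\mathcal G$ then has some $z_i\in[1/3,2/3]$, since otherwise rounding would satisfy every clause. By (7),

$$\delta(g)\ge\delta_*:=\tfrac23\,16^{-n}\qquad(g\in\mathcal G). \tag{8}$$

For either kind of formula, put $K=\|c\|^2$ and $G=K\|A\|_F^2$. For $0<\varepsilon\le1/(8K)$, define the linear forms in $g$

$$\tau=\langle gA,c\rangle/K,\qquad x=2t-\tau,\qquad y=2s-\tau/2,\qquad \psi_\pm=\tau+\varepsilon^2y\pm\varepsilon x .$$

By the complement equations, every coefficient of $\tau$ is at least $1/K$. Hence the coefficient columns $a_\pm$ of $\psi_\pm$ are non-negative. Take

$$Y_1=(I_2\ \ 0),\qquad Y_2=(a_+\ \ a_-\ \ A\ \ \varepsilon^2I).$$

This design has full row rank.

For $V=g\ne0$, the best $U$ is non-negative, and the squared error is $1+1/(1+J(g))$, where

$$J(g)=\frac{\psi_+^2+\psi_-^2}{\|gA\|^2+\varepsilon^4\|g\|^2}.$$

For $g=0$ the error is $2$. Scale $g$ so that $\tau=1$, and put $\rho=\|gA-c\|$. Then $\sum_jg_j\le K$, $y^2\le4K^2$ and $\|gA\|^2=K+\rho^2\le KG$. Since $2y+x^2=-4\delta(g)$,

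$$J(g)=\frac{2\,(1-4\varepsilon^2\delta(g)+\varepsilon^4y^2)}{K+\rho^2+\varepsilon^4\|g\|^2}.$$

If the formula is satisfiable, a contact point gives $J\ge\frac2K(1-\varepsilon^4K)$.

If it is unsatisfiable, (F2) and (8) give $\delta(g)\ge\delta_*-2KH\rho$, because $0\le t\le K$. Completing the square in $\rho$ yields

$$4\varepsilon^2\delta(g)+\rho^2/K-\varepsilon^4y^2\ \ge\ 4\varepsilon^2\delta_*-\varepsilon^4(16K^3H^2+4K^2).$$

Choose a rational $\varepsilon$ of polynomial bit length, small enough that the right side is at least $2\varepsilon^4KG$. Then for every $g\ne0$,

$$J(g)\le\frac2K\Bigl(1-\frac{2\varepsilon^4KG}{1+\rho^2/K}\Bigr)\le\frac2K(1-2\varepsilon^4K).$$

We thus obtain computable rationals $D_0<D_1<2$ of polynomial bit length. The minimum error is at most $D_0$ for satisfiable formulas and at least $D_1$ for the others.

**Part (d), general $r<P_1$.** Use $\operatorname{diag}(Y_1,TI_{r-1})$, padded with zero rows, and $\operatorname{diag}(Y_2,I_{r-1})$, with $T$ large. A satisfiable formula still gives error at most $D_0$.

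Consider any fit with squared error at most $D_0$. Each of its entries is within $2$ of the data. For each entry $T$, at position $(i,j)$ say, some rank-one term $Z$ has $Z_{ij}\ge(T-2)/r$. For $i'\ne i$ and $j'\ne j$,

$$Z_{i'j'}=Z_{i'j}Z_{ij'}/Z_{ij}\le4r/(T-2).$$

For large $T$ the $r-1$ chosen terms are therefore distinct. Their sum has Frobenius norm at most $4r^2\sqrt{2N}/(T-2)$ on the original $2\times N$ block. The last term restricts to a feasible rank-one fit of that block.

Choose $T$ of polynomial bit length so that this norm is less than $\sqrt{D_1}-\sqrt{D_0}$. The rank-one fit then has squared error below $D_1$, so the formula is satisfiable. $\square$

## Appendix B Proof of Proposition 3

**Part (a).** If $MY_2=Y_1$ has no real solution, there is no exact fit. Otherwise its solutions are $M=M_0+WE$, where the $k$ rows of $E$ form a basis of the left kernel of $Y_2$ and $W\in\mathbb R^{P_1\times k}$.

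Such an $M$ is feasible exactly when, for some $U\ge0$, each of its columns lies in the cone of the columns of $U$. By quantifier elimination, membership of one column is expressed by a fixed quantifier-free formula depending only on $P_1$ and $r$. The admissible pairs $(U,W)$ are therefore defined by $O(P_2)$ polynomials of bounded degree in $P_1(r+k)$ variables. Apply (F1). The exact fits form a continuous image of this set, so they have no more components than it does.

**Part (b).** Use (6) without labels. Each $\mathcal K_i$ is then a polytope in $\mathbb R^3$ with at most $2m$ vertices, and so is described by $O(m)$ inequalities. Turn each inequality into an equation with a slack variable scaled into $[0,1]$. All variables are determined by $t_i,s_i$ for $0\le i<h$, so $\nu\le2h$, while $p=O(hm)$. Propositions 5 and 6 give exactly $m^h$ exact fits and corank at most $2h+2$.

**Part (c).** The sparsification lemma (Impagliazzo et al. 2001) and the standard reduction from 3-SAT give the following consequence of ETH. For some $\delta>0$, Subset Sum on $n$ positive integers of $O(n)$ bits cannot be solved in time $O(2^{\delta n})$. We split the input into blocks, as in the lower bound for $d$-SUM of Pătraşcu and Williams (2010).

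Fix $k\ge8$ and put $h=\lfloor(k-2)/3\rfloor\ge k/6$. Divide the integers into $h$ blocks of size $\lceil n/h\rceil$, padding with zeros, and let $m=2^{\lceil n/h\rceil}$. Let $\theta_i(d)$ be the sum of the $d$th subset of block $i$, divided by the sum of all the integers. Impose (6), and require that $\sum_iz_i$ equal the target divided by the same total. By Proposition 6, a contact point exists exactly when the Subset Sum instance is solvable.

Each $\mathcal K_i$ has at most $2m$ vertices in $\mathbb R^4$, so an inequality description can be computed in time polynomial in $m$ and $n$. Introduce slacks as in (b). Now $\nu\le3h$, so the corank is at most $3h+2\le k$.

The construction time and the length $L$ are at most $2^{C'n/h}\operatorname{poly}(n)$, with $C'$ an absolute constant. An $O(L^{\gamma k})$ algorithm would thus solve Subset Sum in time

$$\bigl(2^{6C'n/k}+2^{6C'\gamma n}\bigr)\operatorname{poly}(n).$$

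This contradicts ETH when $\gamma<\delta/(6C')$ and $k>6C'/\delta$. $\square$
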